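# Freezing of rough Gaussian fields with isotropic increments on the hypercube

Claude

*Autonomous unpublished manuscript*

**MSC 2020:** Primary 60K35; Secondary 82B44, 60G15, 60G22, 60G70.

**Abstract.** We ask when a particle on the high-dimensional hypercube, in a Gaussian potential with isotropic increments, loses all its entropy at a positive temperature. For a correlator $D$ admissible in every dimension, we prove that this happens if and only if $\liminf_{r\downarrow0}D(r)/(r\log(1/r))>0$. If this ratio tends to infinity, the spacings between the highest energies have the limit law of the random energy model. For fractional Brownian fields, we show that a zero-entropy replica symmetric formula gives the leading order of the maximum exactly when the Hurst index is at most a threshold $\alpha_c\in(6/7,1)$. In particular, the maximum of Lévy's Brownian motion over $\{-1,1\}^N$ is asymptotic to an explicit constant times $N^{3/4}$.

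## 1 Introduction

High-dimensional Gaussian potentials with isotropic increments were analysed with replicas by Fyodorov and Sommers [FS] and by Fyodorov and Bouchaud [FB]. Klimovsky [Kl] began the rigorous study of their free energy on product spaces. He observed that the correlator may have an infinite derivative at the origin, which the usual spin glass assumptions exclude, and he treated this singularity with a cut-off. Here we ask what the singularity does to the model. Can it make the entropy vanish at a positive temperature, and how strong must it be to do so?

Such *freezing* occurs in Derrida's random energy model (REM) [De]. Read [Re] relates it there to the divergence of the molecular field. Krauth and Mézard [KM] predicted for the Ising perceptron that the replica symmetric solution is exact until its entropy vanishes, and that the system then freezes. The accompanying isolation of typical configurations was proved for the symmetric perceptron in [PX, ALS].

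Smooth Ising spin glasses behave differently. Their ground state energy requires infinitely many steps of replica symmetry breaking [ACZ]. Their Poisson–Dirichlet statistics, recently obtained for even mixtures with exponentially decaying coefficients in [AL], describe the weights of clusters rather than of single configurations. On the sphere, the extremal critical values of pure $p$-spin models have Poisson statistics [SZ].

This note gives a necessary and sufficient condition for freezing on the hypercube. An infinite derivative is not enough, and the borderline is $D(r)\asymp r\log(1/r)$. Except in a marginal case, we show that single configurations carry Poisson–Dirichlet weights in the frozen phase. We also determine for which fractional Brownian fields the Krauth–Mézard scenario is exact. To our knowledge, these results are new.

The results are stated in Section 2 and proved in Sections 3–5. Section 6 lists what remains open, and the Appendix contains a one-dimensional estimate.

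## 2 Setup and main results

Let $X_N$ be a centred Gaussian field on $\mathbb R^N$ with $X_N(0)=0$ and
$$\mathbb E\big[(X_N(u)-X_N(v))^2\big]=D\big(\tfrac1N\|u-v\|_2^2\big).$$

**Assumptions.** The correlators admissible in all dimensions are the functions
$$D(r)=Ar+\int_0^\infty\big(1-e^{-t^2r}\big)\,\nu(\mathrm dt),\qquad A\ge0,\quad \int_0^\infty\frac{t^2\,\nu(\mathrm dt)}{1+t^2}<\infty, \tag{2.1}$$
where $\nu$ is a measure on $(0,\infty)$; see [Ya] and [Kl, Theorem A.1]. We assume $\nu\ne0$, since a linear potential has independent spins and never freezes. The state space is $S_N=\{-1,1\}^N$ with counting measure. Set
$$\kappa:=\liminf_{r\downarrow0}\frac{D(r)}{r\log(1/r)}\in[0,\infty].$$

**Freezing.** Put $H_N:=\sqrt N X_N$. For $\beta>0$, define
$$Z_N:=\sum_{u\in S_N}e^{\beta H_N(u)},\qquad \mathcal G_N(u):=\frac{e^{\beta H_N(u)}}{Z_N},\qquad p_N(\beta):=\frac1N\mathbb E\log Z_N.$$
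The limit $p(\beta)=\lim_Np_N(\beta)$ exists (see Lemma 3.2). Since $0\le\log Z_N-\beta\max H_N\le N\log2$, we have
$$m_*:=\lim_{N\to\infty}\frac1N\mathbb E\max_{S_N}H_N=\inf_{\beta>0}\frac{p(\beta)}\beta .$$
The *freezing point* is
$$\beta_f:=\inf\{\beta>0:\ p(\beta)=\beta m_*\}\in(0,\infty].$$
The ratio $p(\beta)/\beta$ is a convex non-decreasing function of $1/\beta$. Hence it is strictly decreasing in $\beta$ up to $\beta_f$ and constant afterwards. In other words, the entropy $p-\beta p'$ is positive for $\beta<\beta_f$ and zero for $\beta>\beta_f$.

**Main results.**

**Theorem 2.1 (Freezing criterion).** *We have $\beta_f<\infty$ if and only if $\kappa>0$. In that case $\kappa\beta_f^2\ge2$.*

For example, a correlator with $D(r)\sim r(\log(1/r))^\theta$, $\theta>0$, always has $D'(0+)=\infty$, but it freezes only if $\theta\ge1$.

Let $u^1,u^2,\dots$ be independent samples from $\mathcal G_N$. We write $\mathbf P$ and $\mathbf E$ for the joint law of the field and the samples. Let $H_N^{(1)}>H_N^{(2)}>\cdots$ be the ordered values of $H_N$ on $S_N$.

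**Theorem 2.2 (Isolation and REM statistics).** *Assume $\kappa>0$ and $\kappa\beta_f^2>2$. Both conditions hold if $\kappa=\infty$.*

1. *If $\kappa\beta^2>2$, there are $c,\varepsilon>0$ such that, with $\mathbf P$-probability tending to one,*
$$H_N(u^1)-H_N(v)\ge cN D\big(\tfrac1N\|u^1-v\|_2^2\big)$$
*for all $v\in S_N$ that differ from $u^1$ in at most $\varepsilon N$ coordinates.*
2. *If $\beta>\beta_f$, the weights $\mathcal G_N(u)$, $u\in S_N$, in decreasing order, converge in law to the Poisson–Dirichlet distribution $\mathrm{PD}(\beta_f/\beta,0)$.*
3. *The variables $j\beta_f\,(H_N^{(j)}-H_N^{(j+1)})$, $j\ge1$, converge in finite-dimensional distributions to independent standard exponentials.*

The fractional Brownian field with Hurst index $\alpha\in(0,1)$ has $D(r)=r^\alpha$, so $\kappa=\infty$. With $z$ a standard normal variable, put
$$\psi(s):=\mathbb E\log2\cosh(\sqrt s\,z),\qquad \gamma:=\frac1{1-\alpha}.$$
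Let $s_\alpha$ be the minimiser of $\psi(s)^{1+\alpha}/s^\alpha$ over $s>0$, which is unique (see Section 5). Define
$$\beta_\alpha:=\Big(\frac{4\psi(s_\alpha)}{1+\alpha}\Big)^{\frac{1-\alpha}2}\Big(\frac{s_\alpha}\alpha\Big)^{\frac\alpha2},\qquad m_\alpha:=\frac{2\psi(s_\alpha)}{(1+\alpha)\beta_\alpha}. \tag{2.2}$$

**Theorem 2.3 (Fractional Brownian fields).** *There is $\alpha_c\in(6/7,1)$, given by (5.2), such that the following holds for $D(r)=r^\alpha$.*

1. *If $0<\alpha\le\alpha_c$, then $\beta_f=\beta_\alpha$, $m_*=m_\alpha$, and*
$$p(\beta)=\min_{s>0}\Big[\psi(s)+\frac{(\alpha\beta^2)^\gamma s^{1-\gamma}}{4(\gamma-1)}\Big],\qquad 0<\beta\le\beta_\alpha. \tag{2.3}$$
2. *If $\alpha_c<\alpha<1$, then $m_*<m_\alpha$.*

Taking $\alpha=1/2$ and using Gaussian concentration of the maximum, we obtain the following.

**Corollary 2.4 (Lévy's Brownian motion).** *Let $L_N$ be the centred Gaussian field on $\mathbb R^N$ with $L_N(0)=0$ and $\mathbb E(L_N(u)-L_N(v))^2=\|u-v\|_2$. Then*
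$$N^{-3/4}\max_{u\in\{-1,1\}^N}L_N(u)\longrightarrow 2\min_{s>0}\Big(\frac{\psi(s)^3}{27s}\Big)^{1/4}\quad\text{in }L^1 .$$
*The gap between the two largest values, multiplied by $N^{1/4}$, converges in law to an exponential variable of rate $\beta_{1/2}$.*

Numerically, $m_{1/2}\approx0.914$, $\beta_{1/2}\approx1.783$ and $\alpha_c\approx0.907$. The proofs do not use these values.

**Heuristics.** Moving a fraction $r$ of the coordinates of a Gibbs sample changes its energy by an amount of variance $ND(4r)$. Before freezing, the mean loss is about $\beta ND(4r)/2$. The chance of a gain is therefore about $\exp(-\beta^2ND(4r)/8)$, while there are about $\exp(Nr\log(1/r))$ such moves. When $\kappa\beta^2>2$, no short move gains energy, and each pure state is a single point. All the entropy then lies in the number of states, and this can run out as in the REM.

## 3 The freezing criterion

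In this section, we prove Theorem 2.1.

### 3.1 Auxiliary structures

Write $\langle u,v\rangle_N=N^{-1}\sum_iu_iv_i$. Expanding the exponential in (2.1) gives
$$\xi(q):=\tfrac12\big(D(2)-D(2(1-q))\big)=\sum_{k\ge1}c_kq^k,\qquad q\in[-1,1],$$
with all $c_k>0$ and $\sum_kc_k<\infty$. The function $\xi$ is increasing and convex on $[-1,1]$, because $D$ is increasing and concave.

Let $H_{N,k}$ be independent centred Gaussian fields with covariances $N\langle u,v\rangle_N^k$. On $S_N$, the increments of $H_N$ and of $\sum_k\sqrt{c_k}H_{N,k}$ have the same law. Theorems 2.1–2.3 depend only on this law, so from now on we take $H_N=\sum_k\sqrt{c_k}H_{N,k}$.

In the rest of this subsection, $\xi$ may be any non-linear series of this form with non-negative summable coefficients. Set
$$\phi(r):=\xi(1)-\xi(1-r),\qquad \Theta(t):=\max_{r\in[0,1]}\big[\phi(r)-tr\big],\quad t\ge0.$$
For our field, $\phi(r)=D(2r)/2$. By strict concavity, the maximiser $\varrho(t)$ is unique. Thus $\Theta'=-\varrho$, and $\Theta(\infty)=0$ gives $\Theta(t)=\int_t^\infty\varrho$.

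Let $\mathcal X_\beta$ be the set of non-decreasing right-continuous step functions $x:[0,\infty)\to[0,\beta]$ with finitely many jumps and $x(\infty)=\beta$. Put $\mathcal X=\bigcup_{\beta>0}\mathcal X_\beta$. For $x\in\mathcal X_\beta$, let $f=f_x(t,y)$ solve
$$\partial_tf+\tfrac12\big(f''-x(t)(1-f'^2)\big)=0,\qquad f(L,y)=g_\beta(y):=\beta^{-1}\log2\cosh\beta y. \tag{3.1}$$
Primes denote derivatives in $y$, and $L$ is any time after the last jump. The choice of $L$ is immaterial, because $g_\beta$ is a stationary solution where $x=\beta$.

If $x=a$ on $[t,t')$, then
$$f(t,y)=a^{-1}\log\mathbb E\exp\big(af(t',y+\sqrt{t'-t}\,z)\big)-a(t'-t)/2,$$
with the usual interpretation at $a=0$. So $f$ is even in $y$, has bounded $y$-derivatives of every positive order, and depends smoothly on the values of $x$. Define
$$\mathcal P(x):=f_x(0,0)+\frac12\int_0^\infty\varrho(t)x(t)\,\mathrm dt=f_x(0,0)+\frac12\int_{[0,\infty)}\Theta\,\mathrm dx,$$
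where $\mathrm dx$ has mass $x(0)$ at the origin. Finally, with $W$ a Brownian motion, set
$$\mathrm dY_t=x(t)f'(t,Y_t)\,\mathrm dt+\mathrm dW_t,\qquad Y_0=0,$$
$$M_t:=f'(t,Y_t),\qquad V_t:=f''(t,Y_t),\qquad \chi_x(t):=\mathbb E[1-M_t^2].$$

**Lemma 3.1.** *Let $\omega(s):=e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt s\,z)$.*

*(a) For $x\in\mathcal X_\beta$,*
$$\omega(\beta^2t)\le\chi_x(t)\le\exp\Big(-\frac12\int_0^tx^2\Big). \tag{3.2}$$

*(b) For $x_0,x_1\in\mathcal X$ and $x_\theta=(1-\theta)x_0+\theta x_1$, $\theta\in[0,1]$,*
$$\frac{\mathrm d}{\mathrm d\theta}\mathcal P(x_\theta)=\frac12\int_0^\infty(\varrho-\chi_{x_\theta})(x_1-x_0)\,\mathrm dt. \tag{3.3}$$

*(c) The functional $\mathcal P$ is convex on each $\mathcal X_\beta$. For every $T\ge0$, we have $f_x(0,0)\ge\mathbb E|W_T|-\frac12\int_0^Tx$. In particular, $f_x(0,0)\ge0$.*

Note that (3.3) also holds when $x_0$ and $x_1$ belong to different temperatures.

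*Proof.* (a) Differentiating (3.1) and applying Itô's formula gives
$$\mathrm dM=V\,\mathrm dW,\qquad \mathrm dV=-xV^2\,\mathrm dt+f'''\,\mathrm dW. \tag{3.4}$$
Start the diffusion at $(t,y)$ and take $L\ge t$. Since $V_L=\beta(1-M_L^2)>0$,
$$1-f'(t,y)^2=\mathbb E[1-M_L^2]+\mathbb E\!\int_t^L\!V^2,\qquad f''(t,y)=\beta\,\mathbb E[1-M_L^2]+\mathbb E\!\int_t^L\!xV^2 .$$
Hence $v_t:=V_t/(1-M_t^2)$ is positive and lies in $[x(t),\beta]$.

By the Dambis–Dubins–Schwarz theorem, $M_t=\bar M_{C_t}$ with $C_t=\int_0^tv^2$, where $\mathrm d\bar M=(1-\bar M^2)\,\mathrm d\bar W$ and $\bar M_0=0$. The law of $\bar M$ does not depend on $x$, so we may compute it with $x\equiv1$. In that case $M=\tanh Y$, and the law of $Y$ up to time $s$ has density $e^{-s/2}\cosh W_s$ with respect to Wiener measure. Thus $\mathbb E[1-\bar M_s^2]=\omega(s)\le e^{-s/2}$.

In the time-changed filtration, $1-\bar M^2$ is a bounded supermartingale and $C_t$ is a stopping time with $\int_0^tx^2\le C_t\le\beta^2t$. Optional stopping gives (3.2).

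(b) The function $\dot f=\partial_\theta f_{x_\theta}$ solves
$$\partial_t\dot f+\tfrac12\dot f''+x_\theta f'\dot f'=\tfrac12(x_1-x_0)(1-f'^2).$$
By Itô's formula,
$$\dot f(0,0)=\mathbb E\dot f(L,Y_L)-\frac12\int_0^L(x_1-x_0)\chi_{x_\theta}\,\mathrm dt .$$
We have $\partial_\beta g_\beta(y)=-\beta^{-2}h(\beta y)$, where
$$h(y):=\log2\cosh y-y\tanh y,\qquad 0<h(y)\le C\operatorname{sech}y. \tag{3.5}$$
So $|\mathbb E\dot f(L,Y_L)|\le C'\chi_{x_\theta}(L)^{1/2}$, which tends to zero as $L\to\infty$ by (3.2).

(c) We use the control representation of Auffinger and Chen [AC]:
$$f_x(0,0)=\sup_{w}\mathbb E\Big[g_\beta\Big(W_L+\int_0^Lxw\Big)-\frac12\int_0^Lx(1+w^2)\Big],$$
where $w$ ranges over progressively measurable processes with $|w|\le1$. It follows from Itô's formula and $2wf'-f'^2\le w^2$, with equality for $w=M$. The expectation is convex in $x$, which gives convexity. For the lower bound, take $L\ge T$, let $w=0$ before $T$ and $w=\operatorname{sign}W_T\in\{-1,1\}$ afterwards, and use $g_\beta(y)\ge y\operatorname{sign}W_T$. ∎

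The next lemma rewrites the Parisi formula in the manner of Mourrat [Mo]. This form needs no cut-off.

**Lemma 3.2.** *The limit $p(\beta)$ exists, and $p(\beta)/\beta=\inf_{\mathcal X_\beta}\mathcal P$.*

*Proof.* First let $\xi$ be a polynomial. The Parisi formula [Ta, Pa2] states that
$$\frac{p(\beta)}\beta=\inf_\zeta\Big\{\mathbb E\,\Phi\big(0,\sqrt{\xi'(0)}\,z\big)-\frac12\int_0^1q\,\xi''(q)\zeta(q)\,\mathrm dq\Big\}.$$
Here $\zeta:[0,1)\to[0,\beta]$ ranges over non-decreasing right-continuous step functions, and $\Phi$ solves $\partial_q\Phi+\frac12\xi''(\Phi''+\zeta\Phi'^2)=0$ with $\Phi(1,\cdot)=g_\beta$.

Define $x(\xi'(q))=\zeta(q)$, with $x=0$ on $[0,\xi'(0))$ and $x=\beta$ on $[\xi'(1),\infty)$. Then $f_x(\xi'(q),y)=\Phi(q,y)-\frac12\int_q^1\xi''\zeta$ and $\varrho(\xi'(q))=1-q$. So the expression in braces equals $\mathcal P(x)$.

Any $x\in\mathcal X_\beta$ can be put in this form by lowering it on $[0,\xi'(0))$, where $\varrho=1$, and raising it on $[\xi'(1),\infty)$, where $\varrho=0$. By (3.3) and $0\le\chi\le1$, this does not increase $\mathcal P$.

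For general $\xi$, drop the terms with $k>K$ and put $\delta_K=\sum_{k>K}c_k$. By Jensen's inequality, $p_N(\beta)$ changes by at most $\beta^2\delta_K/2$. The function $\Theta$ changes by at most $\delta_K$, so $\mathcal P$ changes by at most $\beta\delta_K/2$ on $\mathcal X_\beta$. Let $K\to\infty$. ∎

### 3.2 Comparison of two tails

By (3.3), a small additional jump of $x$ at time $t$ lowers $\mathcal P$ if $\Theta(t)<\int_t^\infty\chi_x$. Lemma 3.1 controls the right side. The next lemma controls the left side.

**Lemma 3.3.** *If $0<\kappa'<\kappa$, then $\Theta(t)\ge\kappa'e^{-1-t/\kappa'}$ for all large $t$. If $\kappa'>\kappa$, then $\Theta(t)\le e^{-t/\kappa'}$ along a sequence $t\to\infty$.*

*Proof.* Note that $\liminf_{r\downarrow0}\phi(r)/(r\log(1/r))=\kappa$. For the first claim, take $r=e^{-1-t/\kappa'}$ in the definition of $\Theta$.

Suppose the second claim fails, so that $\Theta(t)>e^{-t/\kappa'}$ for all large $t$. Then $\phi'(0+)=\infty$. For small $r$, the value $t=\phi'(r)$ is large, and
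$$\phi(r)=\Theta(t)+tr\ge\min_{t\in\mathbb R}\big[e^{-t/\kappa'}+tr\big]\ge\kappa'r\log\frac1{\kappa'r}.$$
This gives $\kappa\ge\kappa'$, a contradiction. ∎

*Proof of Theorem 2.1.* *Necessity.* Let $\kappa\beta^2<2$. Choose $b>\beta$ and $\kappa'>\kappa$ with $\kappa'b^2<2$. Since $\omega(s)=e^{-s/2+o(s)}$, Lemma 3.3 provides $T$ with
$$\eta:=\int_T^\infty\omega(b^2t)\,\mathrm dt-\Theta(T)>0.$$
The function $\omega$ is decreasing, so (3.2) and (3.3) give
$$\mathcal P\big(x+(b-\beta)\mathbf 1_{[T,\infty)}\big)\le\mathcal P(x)-\tfrac12(b-\beta)\eta,\qquad x\in\mathcal X_\beta.$$
Hence $p(b)/b<p(\beta)/\beta$, and so $\beta<\beta_f$. Therefore $\beta_f<\infty$ forces $\kappa\beta_f^2\ge2$.

*Sufficiency.* Let $\kappa>0$, and fix $a>0$ with $\kappa a^2>2$. By Lemma 3.3, $\Theta>0$ everywhere and $e^{a^2t/2}\Theta(t)\to\infty$. So for every $T$ there is $T'\ge T$ with
$$\int_t^\infty e^{-a^2(s-T)/2}\,\mathrm ds\le\Theta(t),\qquad t\ge T'.$$
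We claim that, for $x\in\mathcal X$,
$$x(T)\ge a\quad\Longrightarrow\quad\mathcal P\big(x(\cdot\wedge T')\big)\le\mathcal P(x). \tag{3.6}$$
Indeed, $x-x(\cdot\wedge T')$ is a non-negative combination of functions $\mathbf 1_{[t,\infty)}$ with $t>T'$. Along the segment from $x(\cdot\wedge T')$ to $x$, (3.2) gives $\chi(s)\le e^{-a^2(s-T)/2}$ for $s\ge T$. So the derivative (3.3) is non-negative.

Take $x_n\in\mathcal X$ with $\mathcal P(x_n)\to m_*$. By Lemma 3.1(c), $x_n(t)\Theta(t)\le2\mathcal P(x_n)$. Hence $\sup_nx_n(t)<\infty$ for every $t$. There are two cases.

Suppose that, for some $T$, we have $x_n(T)\ge a$ for infinitely many $n$. Put $b=\sup_nx_n(T')$. For these $n$, (3.6) and the monotonicity of $p(\beta)/\beta$ give $p(b)/b\le\mathcal P(x_n)$. Hence $\beta_f\le b$.

Otherwise, for each $t$ we have $x_n(t)<a$ for all large $n$. Fix $T$ and put $\hat x_n=x_n\vee a\mathbf 1_{[T,\infty)}$. By (3.3), $\mathcal P(\hat x_n)\le\mathcal P(x_n)+a\Theta(T)/2$. For large $n$, the function $\hat x_n(\cdot\wedge T')$ lies in $\mathcal X_a$. So (3.6) gives $p(a)/a\le m_*+a\Theta(T)/2$. Letting $T\to\infty$ yields $\beta_f\le a$. ∎

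## 4 Isolated states and their weights

In this section, we prove Theorem 2.2. Assume $\kappa>0$, so that $\phi(r)/r\to\infty$ as $r\downarrow0$ and $\varrho>0$ everywhere. Fix $\beta>0$, and write $b=\beta\wedge\beta_f$ and $R_{ij}=\langle u^i,u^j\rangle_N$.

### 4.1 The overlap

**Lemma 4.1.** *There is a measure $\Gamma$ on $[0,1)$ of total mass $b$ such that the law of $R_{12}$ under $\mathbf P$ converges weakly to $\beta^{-1}\Gamma+(1-b/\beta)\delta_1$.*

*Proof.* Take $x_n\in\mathcal X_b$ with $\mathcal P(x_n)\to p(b)/b=p(\beta)/\beta$. By Helly's theorem, we may assume that $x_n$ converges almost everywhere to a non-decreasing right-continuous $x_*\le b$. If $x_*\equiv0$, Lemma 3.1(c) would give $\mathcal P(x_n)\to\infty$. So $x_*\not\equiv0$.

We first show that $x_*(\infty)=b$. Suppose $x_*(\infty)<b'<b$. There are $T,c>0$ with $x_n(T)\wedge b'\ge c$ for large $n$. By (3.2) and (3.3),
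$$\mathcal P(x_n\wedge b')\le\mathcal P(x_n)+\frac12\int_0^\infty e^{-c^2(t-T)_+/2}\,(x_n(t)-b')_+\,\mathrm dt.$$
The integral tends to zero by dominated convergence. Thus $p(b')/b'\le p(b)/b$, which contradicts $b'<b\le\beta_f$.

Let $\Gamma$ be the image of $\mathrm dx_*$ under $t\mapsto1-\varrho(t)$. We identify the moments of $R_{12}$ by the convexity argument of [Pa1]. Fix $k$ and replace $c_k$ by $c_k+\epsilon$, where $|\epsilon|<c_k$. Denote the resulting objects by $p_\epsilon$ and $\Theta_\epsilon$. Then $|\Theta_\epsilon-\Theta|\le|\epsilon|$. Uniqueness of the maximiser gives $\partial_\epsilon\Theta_\epsilon(t)|_{\epsilon=0}=1-(1-\varrho(t))^k$.

Now use $p_\epsilon(\beta)/\beta\le p_\epsilon(b)/b$, test Lemma 3.2 with $x_n$, and let $n\to\infty$. This gives
$$p_\epsilon(\beta)-p(\beta)\le\frac\beta2\int(\Theta_\epsilon-\Theta)\,\mathrm dx_*=\frac{\beta\epsilon}2\int(1-q^k)\,\Gamma(\mathrm dq)+o(\epsilon).$$
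Both $p_N$ and $p$ are convex in $\sqrt{c_k}$. A convex function touched from above by a differentiable function is differentiable at the point of contact. Hence the derivatives of $p_N$ converge there.

Gaussian integration by parts gives $\partial p_N/\partial c_k=\frac{\beta^2}2\mathbf E[1-R_{12}^k]$. Therefore $\mathbf E[1-R_{12}^k]\to\beta^{-1}\int(1-q^k)\,\Gamma(\mathrm dq)$ for every $k\ge1$. These are the moments of the claimed limit. ∎

### 4.2 The field seen from a Gibbs sample

We use the fact that the disorder remains strongly log-concave after conditioning on a Gibbs sample. This observation, combined with symmetry, is used in [BM, BCHIM], where it is credited to an earlier quantitative proof of the Parisi formula. We apply it to increments over all short distances, down to a single spin flip.

Write $H_N(u)=J\cdot w_u$, with $J$ a finite-dimensional standard Gaussian vector. When a component $H_{N,k}$ is needed, we choose $J$ so that it too is linear in $J$. Given $u^1=u$, the density of $J$ is proportional to
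$$\exp\big(-\tfrac12|J|^2+\beta J\cdot w_u-\log Z_N(J)\big),$$
and $\log Z_N$ is convex in $J$.

The Brascamp–Lieb inequality [BL] gives $\operatorname{Var}(J\cdot w)\le|w|^2$ under any density proportional to $\exp(-|J|^2/2-U(J))$ with $U$ convex. Exponential tilts preserve this class, so the log-Laplace transform of $J\cdot w$ has second derivative at most $|w|^2$. Writing $\mathbf P_u=\mathbf P(\,\cdot\mid u^1=u)$, we get, for $y>0$,
$$\operatorname{Var}_u(J\cdot w)\le|w|^2,\qquad \mathbf P_u\big(J\cdot w\le\mathbf E_u[J\cdot w]-y\big)\le e^{-y^2/(2|w|^2)}. \tag{4.1}$$
Gaussian integration by parts in $\mathbb E[(J\cdot w)\mathcal G_N(u)]$ gives
$$\mathbf E_u[J\cdot w]=\beta\,\mathbf E_u\big[w\cdot(w_u-w_{u^2})\big]. \tag{4.2}$$

**Lemma 4.2.** *For every $a\in(0,b)$ there is $\varepsilon>0$ such that, for all large $N$ and all $u,v\in S_N$ with $r:=1-\langle u,v\rangle_N\in(0,2\varepsilon]$,*
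$$\mathbf E_u[H_N(u)-H_N(v)]\ge aN\phi(r).$$

*Proof.* By (4.2), the left side equals
$$\beta N\,\mathbf E_u\big[\phi(r)-\xi(R_{12})+\xi(\langle v,u^2\rangle_N)\big].$$
The law of $H_N$ is invariant under the symmetries of the cube. So the law of $R_{12}$ under $\mathbf P_u$ does not depend on $u$. Moreover, given $R_{12}=q$, the point $u^2$ is uniform on a Hamming sphere around $u$, and $\langle v,u^2\rangle_N$ has conditional mean $(1-r)q$.

Since $\xi$ is convex on $[-1,1]$, Jensen's inequality bounds the last display below by $\beta N\,\mathbf E[\phi(r)-d_r(R_{12})]$, where
$$d_r(q):=\xi(q)-\xi((1-r)q)=\sum_kc_kq^k\big(1-(1-r)^k\big).$$
For every $q\in[-1,1]$ we have $d_r(q)\le\phi(r)$. If $\delta\in(0,1)$ and $q<1-\delta$, then $d_r(q)\le r\xi'(1-\delta)$, because $\xi$ is increasing and convex. Consequently,
$$\mathbf E_u[H_N(u)-H_N(v)]\ge\beta N\,\mathbf P(R_{12}<1-\delta)\big(\phi(r)-r\xi'(1-\delta)\big).$$
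By Lemma 4.1, we can choose $\delta$ with $\liminf_N\beta\,\mathbf P(R_{12}<1-\delta)>a$. The claim follows because $r/\phi(r)\to0$. ∎

*Proof of Theorem 2.2.* *Part 1.* The assumptions give $\kappa b^2>2$. Choose $\kappa'<\kappa$ and $0<2c<a<b$ such that $\kappa'(a-2c)^2=2(1+\eta)$ with $\eta>0$. Take $\varepsilon\le1/4$ small enough that Lemma 4.2 holds, that $\phi(r)\ge\kappa'r\log(1/r)$ on $(0,2\varepsilon]$, and that $2e(2\varepsilon)^\eta\le1/2$.

Let $v$ differ from $u$ in $j$ coordinates, where $1\le j\le\varepsilon N$. Then $r=2j/N$ and $|w_u-w_v|^2=2N\phi(r)=ND(\|u-v\|_2^2/N)$. By (4.1) and Lemma 4.2,
$$\mathbf P_u\big(H_N(u)-H_N(v)\le2cN\phi(r)\big)\le e^{-(a-2c)^2N\phi(r)/4}\le(2j/N)^{(1+\eta)j}.$$
There are at most $(eN/j)^j$ such points $v$. The failure probability is therefore at most
$$\sum_{1\le j\le\varepsilon N}\big(2e(2j/N)^\eta\big)^j.$$
The $j$-th term is at most $2^{-j}$ and tends to zero for fixed $j$. So the sum tends to zero.

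*Part 2.* Let $\beta>\beta_f$. Two distinct points within Hamming distance $\varepsilon N$ of each other cannot both have the property in part 1. Hence $\mathbf P(1-2\varepsilon\le R_{12}<1)\to0$. Lemma 4.1 also gives $\mathbf P(R_{12}\le-1/2)\to0$. It follows that
$$\limsup_{N\to\infty}\mathbf E\big|R_{12}^k-\mathbf 1\{u^1=u^2\}\big|\le(1-2\varepsilon)^k. \tag{4.3}$$

By (4.2), $\mathbf E_u[H_{N,k}(u)]=\beta\sqrt{c_k}N\,\mathbf E[1-R_{12}^k]$, which does not depend on $u$. So (4.1) shows that $H_{N,k}(u^1)$ has variance at most $N$ under $\mathbf P$. Let $F$ be a function of $u^1,\dots,u^n$ with $|F|\le1$. Integrating by parts in the covariance of $F$ and $H_{N,k}(u^1)$ gives the Ghirlanda–Guerra identities [GG] in the form
$$\Big|\mathbf E\Big[F\Big(\sum_{l=1}^nR_{1l}^k-nR_{1,n+1}^k\Big)\Big]-\mathbf E[F]\,\mathbf E[1-R_{12}^k]\Big|\le\frac1{\beta\sqrt{c_kN}}.$$

Equality of samples defines a partition of $\{1,\dots,n\}$. Let $F$ be the indicator of a given partition in which the block of $1$ has size $n_1$. Let $N\to\infty$ and then $k\to\infty$. By (4.3) and Lemma 4.1,
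$$\mathbf E\big[F\,\mathbf 1\{u^{n+1}=u^1\}\big]-\frac{n_1-\beta_f/\beta}n\,\mathbf E[F]\longrightarrow0.$$
By exchangeability, the same holds for every block. By induction on $n$, the partition converges in law to the Chinese restaurant process with parameters $(\beta_f/\beta,0)$.

The ranked frequencies of this process have law $\mathrm{PD}(\beta_f/\beta,0)$. Convergence in law of exchangeable partitions implies coordinatewise convergence in law of their ranked frequencies; see [Pi, Chapters 2–3] for both facts. For finite $N$, the ranked frequencies are the ranked Gibbs weights.

*Part 3.* Fix any $\beta>\beta_f$. The ratio of the $(j+1)$-th to the $j$-th largest Gibbs weight is $\exp(-\beta(H_N^{(j)}-H_N^{(j+1)}))$. Under $\mathrm{PD}(\beta_f/\beta,0)$, the successive ratios are independent with laws $\mathrm{Beta}(j\beta_f/\beta,1)$ [PY, Proposition 8]. Apply part 2 and take logarithms. ∎

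## 5 Fractional Brownian fields

In this section, we prove Theorem 2.3. For $D(r)=r^\alpha$, we have
$$\varrho(t)=\min\{1,\bar\varrho(t)\},\qquad \bar\varrho(t):=\tfrac12(\alpha/t)^\gamma .$$

### 5.1 The replica symmetric candidate

With $h$ as in (3.5), set
$$I_j(s):=\mathbb E\operatorname{sech}^j(\sqrt s\,z),\qquad B(s):=\mathbb E\,h(\sqrt s\,z),\qquad Q(s):=\frac{sI_2(s)}{2B(s)}.$$
Integration by parts gives $\psi'=I_2/2$ and $sI_2=\mathbb E[\sqrt s\,z\tanh(\sqrt s\,z)]$. Hence $\psi=B+sI_2$.

The function $sI_2$ increases strictly from $0$ to $\infty$. The function $B$ decreases, since $h'(y)=-y\operatorname{sech}^2y$. So $Q$ increases strictly from $0$ to $\infty$. Because $s\psi'/\psi=Q/(1+2Q)$, the minimiser $s_\alpha$ is unique and is characterised by
$$Q(s_\alpha)=\frac\alpha{1-\alpha}=\gamma-1. \tag{5.1}$$
By Lemma A.1, there is $s_c>0$ such that $sI_4/I_2\le1+Q$ holds exactly for $s\le s_c$, and $Q(s_c)>6$. Define
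$$\alpha_c:=\frac{Q(s_c)}{1+Q(s_c)}\in(6/7,1). \tag{5.2}$$
Then $\alpha\le\alpha_c$ if and only if $s_\alpha\le s_c$.

For $\beta>0$, let $p_{\rm RS}(\beta)$ denote the minimum in (2.3). It is attained at the unique solution $s=s(\beta)$ of
$$2s^\gamma I_2(s)=(\alpha\beta^2)^\gamma. \tag{5.3}$$
This solution increases strictly with $\beta$. By (2.2) and (5.1), $s(\beta_\alpha)=s_\alpha$. Evaluating at $s(\beta)$ and using the envelope theorem, we find
$$p_{\rm RS}=\psi+\frac{sI_2}{2(\gamma-1)},\qquad p_{\rm RS}-\beta p_{\rm RS}'=B\Big(1-\frac Q{\gamma-1}\Big). \tag{5.4}$$
In particular, $p_{\rm RS}(\beta_\alpha)=\beta_\alpha m_\alpha$.

Fix $\beta$, and put $s=s(\beta)$, $T=s/\beta^2$, $x_0=\beta\mathbf 1_{[T,\infty)}$ and $\chi=\chi_{x_0}$. Equation (5.3) says that $\bar\varrho(T)=I_2=\chi(T)<1$. Thus $\Theta(T)=TI_2/(\gamma-1)$ and $\mathcal P(x_0)=p_{\rm RS}(\beta)/\beta$. By (3.4), $\chi'=-\mathbb EV^2$ is continuous, and
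$$(\chi-\bar\varrho)(T)=0,\qquad(\chi-\bar\varrho)'(T)=\frac{\gamma I_2-sI_4}T. \tag{5.5}$$
The inequality $sI_4\le\gamma I_2$ is the de Almeida–Thouless condition for this model.

### 5.2 From local to global stability

The proof of the next lemma is an instance of the variation diminishing property of the Laplace transform [Ka].

**Lemma 5.1 (Single crossing).** *Suppose $sI_4\le\gamma I_2$. If $\chi(t_2)>\varrho(t_2)$ for some $t_2>T$, then $\chi>\varrho$ on $(T,t_2]$.*

*Proof.* For $t\ge T$, put $\tau=\beta^2(t-T)$ and $\Delta(\tau)=\chi(t)-\varrho(t)$. As a function of $\tau$, the process $\beta Y_t$ is a Brownian motion with drift $\tanh$, started from $\sqrt s\,z$. With $z'$ an independent standard normal, Girsanov's formula gives
$$\chi(t)=e^{-\tau/2}\,\mathbb E\big[\operatorname{sech}(\sqrt s\,z)\operatorname{sech}(\sqrt s\,z+\sqrt\tau\,z')\big].$$
Recall that $\operatorname{sech}y=\mathbb Ee^{-\sigma y^2/2}$, where $\sigma$ is the exit time of Brownian motion from $(-1,1)$. Taking independent copies $\sigma_1,\sigma_2$ and integrating out $z$ and $z'$, we obtain
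$$\chi(t)=e^{-\tau/2}\,\mathbb E\Big[\big(1+s\sigma_1+s\sigma_2+\tau\sigma_2(1+s\sigma_1)\big)^{-1/2}\Big]=e^{-\tau/2}\int\frac{\mu(\mathrm dw)}{\sqrt{w+\tau}}$$
for a positive measure $\mu$ on $(0,\infty)$. Hence $\chi(t)=\int_0^\infty e^{-\lambda\tau}k_1(\lambda)\,\mathrm d\lambda$, where $k_1=0$ on $(0,1/2]$ and
$$k_1(\lambda)=\frac1{\sqrt{\pi(\lambda-1/2)}}\int e^{-(\lambda-1/2)w}\mu(\mathrm dw),\qquad\lambda>1/2.$$
On $(1/2,\infty)$, the function $k_1$ is finite, being decreasing and integrable. It is also log-convex there.

On the other hand, $\varrho(t)=I_2(1+\tau/s)^{-\gamma}$ is the Laplace transform of $k_2(\lambda)=C\lambda^{\gamma-1}e^{-s\lambda}$. This function is log-concave because $\gamma>1$. Therefore $\{\lambda>1/2:k_1\le k_2\}$ is an interval, possibly empty.

Let $P(\lambda)=\int_0^\lambda(k_1-k_2)$. Then $P$ is successively non-increasing, non-decreasing, non-increasing and non-decreasing, on four intervals of which some may be empty. Also $P(0)=0$ and $P(\infty)=\Delta(0)=0$. So $P\le0$ on the first and last of these intervals, and $\{P>0\}$ is an interval.

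Both $k_1$ and $k_2$ have finite first moments, since $\chi'(T)$ and $\varrho'(T)$ are finite. Thus $P$ is integrable, and its Laplace transform satisfies
$$\hat P(\tau)=\Delta(\tau)/\tau,\qquad\hat P(0)=\Delta'(0)\ge0,$$
where the inequality is (5.5).

Now let $0<\tau_1<\tau_2$ with $\hat P(\tau_2)>0$. Then $\{P>0\}=(\lambda_1,\lambda_2)$ is non-empty, with $\lambda_2\le\infty$. Let $\ell_0+\ell_1y$ be the line meeting the concave function $y\mapsto y^{\tau_1/\tau_2}$ at $y=e^{-\lambda_1\tau_2}$ and $y=e^{-\lambda_2\tau_2}$. Then $\ell_0\ge0$ and $\ell_1>0$, and
$$\big(e^{-\lambda\tau_1}-\ell_0-\ell_1e^{-\lambda\tau_2}\big)P(\lambda)\ge0\qquad\text{for all }\lambda>0.$$
Integrating gives $\hat P(\tau_1)\ge\ell_0\hat P(0)+\ell_1\hat P(\tau_2)>0$. ∎

**Lemma 5.2.** *If $s=s(\beta)$ satisfies $sI_4\le\gamma I_2$ and $Q\le\gamma-1$, then $p(\beta)=p_{\rm RS}(\beta)$.*

*Proof.* We verify the first-order optimality condition for the Parisi functional (cf. [JT]). Put $F(t)=\int_t^\infty(\varrho-\chi)$. By convexity and (3.3), every $x\in\mathcal X_\beta$ satisfies
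$$\mathcal P(x)-\mathcal P(x_0)\ge\frac12\int_{[0,\infty)}\big(F(t)-F(T)\big)\,\mathrm dx(t).$$
So it suffices to show that $F\ge F(T)$.

On $[0,T]$, the process $V$ is a martingale by (3.4), so $\chi$ is concave there. Hence $\bar\varrho-\chi$ is convex on $(0,T]$. By (5.5), it vanishes at $T$ with non-positive derivative, so it is non-negative. Since also $\chi\le1$, we have $\varrho\ge\chi$ on $[0,T]$. This gives $F\ge F(T)$ there.

On $[T,\infty)$, Lemma 5.1 shows that $F$ is first non-decreasing and then non-increasing. As $F(\infty)=0$, it remains to check that $F(T)\le0$. We have $\frac12h''+h'\tanh=-\frac12\operatorname{sech}^2$. Itô's formula for $h(\beta Y_t)$, together with (3.2) and (3.5), gives $\int_T^\infty\chi=2B/\beta^2$. Therefore
$$F(T)=\frac{TI_2}{\gamma-1}-\frac{2B}{\beta^2}=\frac{2B}{\beta^2}\Big(\frac Q{\gamma-1}-1\Big)\le0.\qquad∎$$

*Proof of Theorem 2.3.* Let $\alpha\le\alpha_c$ and $\beta\le\beta_\alpha$. Then $s(\beta)\le s_\alpha\le s_c$, so $sI_4/I_2\le1+Q\le\gamma$. Lemma 5.2 gives (2.3).

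By (5.4), $p(\beta)/\beta$ is strictly decreasing on $(0,\beta_\alpha]$, and the left tangent to $p$ at $\beta_\alpha$ is the line $\beta\mapsto\beta m_\alpha$. For $\beta\ge\beta_\alpha$, convexity gives $p(\beta)\ge\beta m_\alpha$. Monotonicity of $p(\beta)/\beta$ gives the reverse inequality. Thus $\beta_f=\beta_\alpha$ and $m_*=m_\alpha$.

Now let $\alpha>\alpha_c$ and take $\beta=\beta_\alpha$. Then $s=s_\alpha>s_c$, so $sI_4/I_2>1+Q=\gamma$. By (5.5), $\varrho<\chi$ on some interval $[t_0,T)$. By (3.3), the derivative of $\mathcal P$ at $x_0$ towards $\beta\mathbf 1_{[t_0,\infty)}$ is negative. Hence
$$m_*\le p(\beta_\alpha)/\beta_\alpha<\mathcal P(x_0)=m_\alpha.\qquad∎$$

## 6 Outlook

Theorem 2.2 does not cover the marginal case $\kappa\beta_f^2=2$. There, single spin flips of bounded cost might survive and decorate the extremal process.

For $\alpha>\alpha_c$, Theorems 2.1 and 2.2 still give freezing and REM statistics. We have not determined the structure of the measure $\Gamma$ in that range.

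It is also natural to expect a version of Theorem 2.1 for $S^N$ with any finite $S\subset\mathbb R$. Our proofs use the structure of $\pm1$ spins.

## Appendix A. The stability threshold

**Lemma A.1.** *There is $s_c\in(10,\infty)$ such that $sI_4(s)/I_2(s)\le1+Q(s)$ if and only if $s\le s_c$. Moreover, $Q(s_c)>6$.*

*Proof.* For $\lambda\ge0$, let $[\,\cdot\,]_\lambda$ denote the average under the probability density proportional to $e^{-\lambda y^2}\operatorname{sech}^2y$ on $\mathbb R$. With $\lambda=1/(2s)$, the inequality in the lemma reads $K(\lambda)\le0$, where
$$K(\lambda):=[\operatorname{sech}^2]_\lambda-\frac1{2[h\cosh^2]_\lambda}-2\lambda .$$
The derivative of $[\varphi]_\lambda$ in $\lambda$ is minus the covariance of $\varphi$ and $y^2$. So $[\varphi]_\lambda$ is non-increasing whenever $\varphi$ is a non-decreasing function of $|y|$.

This applies to $\varphi=h\cosh^2$. Indeed, for $y\ge0$ we have $h(y)=\log(1+e^{-2y})+y(1-\tanh y)$, and so
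$$(h\cosh^2)'(y)=\sinh(2y)\log(1+e^{-2y})-ye^{-2y}\ge0.$$
Here we used $\sinh2y\ge2y$ and $\log(1+w)\ge w/2$ on $[0,1]$. Thus the second term of $K$ is non-increasing.

The derivative of the first term is at most $[\operatorname{sech}^2]_\lambda[y^2]_\lambda\le[y^2]_0=\pi^2/12$. Hence $K'\le-(2-\pi^2/12)<0$.

At $\lambda=0$, we have $[\operatorname{sech}^2]_0=2/3$, and integration by parts gives $[h\cosh^2]_0=[y^2]_0=\pi^2/12$. Therefore $K(0)=2/3-6/\pi^2>0$. It follows that $K$ has a unique zero $\lambda_c$, and
$$0<\lambda_c\le\frac{2/3-6/\pi^2}{2-\pi^2/12}<\frac1{20}.$$
Put $s_c=1/(2\lambda_c)>10$. Then $Q(s_c)=s_c/(2[h\cosh^2]_{\lambda_c})\ge6s_c/\pi^2>6$. ∎
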